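# A Short Proof of the Root Cause Shortlist in Unknown Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schkoda and Janzing showed that, in a linear structural equation model with cycles, an outlier can be traced to a shortlist containing the root causes and otherwise only nodes that are both a parent and a descendant of the set of root causes. We prove this theorem at full strength in a few lines, without expanding causal effects into paths and cycles. An invariant subspace keeps the remaining nodes off the list, and one evaluation at the edgeless model puts the root causes on it. Applied to a larger linear system, the same method gives their theorem for latent variables, without latent projection, Schur complements or d-separation.

## 1 INTRODUCTION

When one part of an interconnected system fails, many other parts soon look abnormal too. A slow service delays its callers, and a mutated gene changes the expression of the genes it regulates. Root cause analysis (RCA) asks where such a disturbance entered. The question is hardest when the causal graph is unknown and anomalous data are scarce.

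Most guarantees for this situation exclude feedback. Orchard et al. (2025) treat polytrees, Li et al. (2025) acyclic linear structural equation models (SEMs), and Guo et al. (2026) acyclic nonlinear ones. The work closest to ours is that of Schkoda and Janzing (2026), who allow cycles. They multiply the anomalous sample by the precision matrix and retain the coordinates that are abnormal both before and after the multiplication. Their main result, Theorem 3.2, describes the retained set. It refines their Theorem 3.1, which their Theorem 3.5 extends to latent variables.

Known arguments for statements of this type are of two kinds. The first expands a matrix inverse over the graph. In Schkoda and Janzing (2026), the description of the anomalous nodes rests on a formula for total effects as signed sums over paths and families of disjoint cycles. Related expansions use treks (Sullivant et al., 2010; Draisma et al., 2013) or walks (Zhao, 2024). The second kind translates zeros into conditional independences and invokes d-separation, which remains valid for linear cyclic models (Spirtes, 1995). Schkoda and Janzing use d-separation after projecting out the latent nodes. Both kinds establish much more than the shortlist requires.

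Here we prove the main theorem with neither. We keep the one-line identity (3) of Schkoda and Janzing and replace the rest by two elementary observations. For latent variables, we show that the shift of the score is governed by a linear system on a doubled graph, so the same observations apply again. Our theorems carry the numbers they have in the original paper. Our lemmas are different from theirs and are proved here.

The tools themselves are classical. Lemma 2.1 is known from sparse matrix computation (Gilbert, 1994), and checking genericity at one parameter value is standard. The system in Section 3.2 is the augmented system of weighted least squares (Björck, 1996), and its graph follows the Bayes-ball rules of Shachter (1998). Our contribution is the proof assembled from them. Appendix B compares it with the original step by step.

## 2 NOTATION AND MODEL

Fix a directed graph $\mathcal G$ on $\{1,\dots,p\}$, with cycles allowed but without self-loops. The normal and the anomalous observation satisfy

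$$X=AX+N,\qquad \tilde X=A\tilde X+N'+\Delta. \tag{1}$$

Here $a_{ij}=0$ unless $j\to i$ is an edge, and $I-A$ is invertible. The noise $N$ is centered with covariance $\Sigma_{NN}=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$, where all $\sigma_i^2>0$, and $N'$ has the same law as $N$. Its components need not be independent or Gaussian. The perturbation $\Delta$ is an arbitrary fixed vector, and its support $\mathcal R=\operatorname{supp}\Delta$ is the set of *root causes*.

We write $\operatorname{pa}$, $\operatorname{ch}$ and $\operatorname{de}$ for parents, children and descendants, and count each node among its own descendants. The main theorem needs only one fact linking graphs to matrices.

**Lemma 2.1 (Solutions stay downstream).** *Let $B$ be a square matrix indexed by the nodes of a finite directed graph, with $B_{wv}=0$ unless $v\to w$. If $I-B$ is invertible and $y=By+b$, then $\operatorname{supp}y\subseteq\operatorname{de}(\operatorname{supp}b)$.*

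*Proof.* Let $U$ be the space of vectors supported on $\operatorname{de}(\operatorname{supp}b)$. Children of descendants are descendants, so $I-B$ maps $U$ into $U$. Being injective, it maps $U$ onto $U$. Hence the unique preimage $y$ of $b\in U$ lies in $U$. ∎

Let $\mathcal P$ be the set of all parameters $(A,\Sigma_{NN})$ as above. It is an open subset of the Euclidean space of edge weights and variances. With $\mathcal G$ and $\Delta$ fixed, a statement holds *generically* if it fails only on a Lebesgue null subset of $\mathcal P$. We allow edge weights to be zero. This adds only a null set to $\mathcal P$, so it does not change the notion of genericity.

A nonzero polynomial vanishes only on a null set. Thus a rational function defined throughout $\mathcal P$ is generically nonzero as soon as it is nonzero at one point of $\mathcal P$. We call such a point a *witness*.

## 3 ROOT CAUSE ANALYSIS VIA AN INVARIANT SUBSPACE

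### 3.1 Causally Sufficient Cyclic Model

Let $\Theta_{XX}=\Sigma_{XX}^{-1}$. The score $\xi=\Theta_{XX}\tilde X$ is compared with its normal counterpart $\Xi=\Theta_{XX}X$. Put

$$\mu=(I-A)^{-1}\Delta,\qquad \eta=\Theta_{XX}\,\mu .$$

By (1), $\tilde X\overset{d}{=}X+\mu$ and $\xi\overset{d}{=}\Xi+\eta$. A nonzero shift changes the mean, so

$$\tilde X_i\overset{d}{\neq}X_i\iff\mu_i\neq0,\qquad\quad \xi_i\overset{d}{\neq}\Xi_i\iff\eta_i\neq0. \tag{2}$$

From $\Sigma_{XX}=(I-A)^{-1}\Sigma_{NN}(I-A)^{-T}$ we get the identity of Schkoda and Janzing,

$$\eta=(I-A)^T\Sigma_{NN}^{-1}\Delta,\qquad\text{that is,}\qquad \eta_i=\frac{\Delta_i}{\sigma_i^2}-\sum_{r\in\mathcal R}a_{ri}\frac{\Delta_r}{\sigma_r^2}. \tag{3}$$

Two observations finish the argument.

1. *Few nodes can be shifted.* By (3), $\operatorname{supp}\eta\subseteq\mathcal R\cup\operatorname{pa}(\mathcal R)$. Since $\mu=A\mu+\Delta$, Lemma 2.1 gives $\operatorname{supp}\mu\subseteq\operatorname{de}(\mathcal R)$.

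2. *All root causes are shifted.* The function $\prod_{r\in\mathcal R}\mu_r\eta_r$ is rational on $\mathcal P$. At $A=0$ it equals $\prod_{r\in\mathcal R}\Delta_r^2/\sigma_r^2>0$. It is therefore generically nonzero.

> An invariant subspace excludes the non-descendants, and the edgeless model is a witness for all root causes at once.

By (2), and because $\mathcal R\subseteq\operatorname{de}(\mathcal R)$, we have proved the following two theorems.

**Theorem 3.1 (Shortlist from the score).** *For every $\Delta$ and generic $(A,\Sigma_{NN})$,*

$$\mathcal R\ \subseteq\ \{i:\xi_i\overset{d}{\neq}\Xi_i\}\ \subseteq\ \mathcal R\cup\operatorname{pa}(\mathcal R).$$

**Theorem 3.2 (Main theorem).** *For every $\Delta$ and generic $(A,\Sigma_{NN})$,*

$$\mathcal R\ \subseteq\ \{i:\xi_i\overset{d}{\neq}\Xi_i\text{ and }\tilde X_i\overset{d}{\neq}X_i\}\ \subseteq\ \mathcal R\cup\big(\operatorname{pa}(\mathcal R)\cap\operatorname{de}(\mathcal R)\big).$$

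In both theorems, the right-hand inclusion holds at every point of $\mathcal P$.

**Example 1.** Take the graph $1\to2\rightleftarrows3$ with the further edge $2\to4$. Let the variances and the weights $a_{21},a_{42}$ equal one, and let $\Delta=\delta e_2$ with $\delta\ne0$. Then

$$\mu=\frac{\delta}{1-a_{23}a_{32}}\,(0,\,1,\,a_{32},\,1)^T,\qquad \eta=\delta\,(-1,\,1,\,-a_{23},\,0)^T .$$

The first vector rules out node 1 and the second rules out node 4. The root cause and its partner on the cycle remain.

### 3.2 Latent Cyclic Model

Now let (1) hold for $Z=(X,L)$ on a graph with $n=p+q$ nodes, of which only the $p$ coordinates $X$ are observed. Root causes may be latent. We continue to write $\xi=\Theta_{XX}\tilde X$ and $\Xi=\Theta_{XX}X$ with $\Theta_{XX}=\Sigma_{XX}^{-1}$. Define $\mu,\eta\in\mathbb R^n$ by

$$\mu=(I-A)^{-1}\Delta,\qquad \eta_X=\Theta_{XX}\,\mu_X,\qquad \eta_L=0 .$$

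Then (2) holds for every observed $i$, for the same reason as before. Both vectors are rational functions on $\mathcal P$, since $\Sigma_{XX}$ is positive definite there.

We use the graphical notions of Schkoda and Janzing.

- A *latent path* $v\dashrightarrow w$ is a directed path, possibly of length zero, whose inner nodes are all latent.
- An *observable root cause* is an observed node that is a root cause or the end of a latent path from a latent root cause.
- Observed nodes $j,k$ are joined by a *zig-zag*, written $j\sim k$, if $j=k$ or if there is a chain $j\dashleftarrow l_1\dashrightarrow k_1\dashleftarrow l_2\dashrightarrow\cdots\dashrightarrow k$ with latent $l_s$ and observed $k_s$. The paths in the chain may overlap.

We leave the latent nodes in the model and introduce two vectors,

$$u=(I-A)^{-T}\eta,\qquad z=\mu-\Sigma_{ZZ}\,\eta .$$

The definition of $\eta$ gives $z_X=0$. Since $\Sigma_{ZZ}=(I-A)^{-1}\Sigma_{NN}(I-A)^{-T}$, we obtain

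$$z=Az+\Delta-\Sigma_{NN}u,\qquad u=A^Tu+\eta,\qquad z_X=0,\qquad \eta_L=0. \tag{4}$$

We write this out for latent $l$ and observed $i,j$:

$$\begin{aligned}
z_l&=\Delta_l+\sum_{m\text{ latent}}a_{lm}z_m-\sigma_l^2u_l,\\
u_j&=\sigma_j^{-2}\Big(\Delta_j+\sum_{m\text{ latent}}a_{jm}z_m\Big),\\
u_l&=\sum_{c\in\operatorname{ch}(l)}a_{cl}u_c,
\end{aligned} \tag{5}$$

and

$$\eta_i=u_i-\sum_{c\in\operatorname{ch}(i)}a_{ci}u_c. \tag{6}$$

Without latent nodes, this is (3) again. In general, (5) has the form $y=By+b$ with $y=(u,z_L)$. Its graph $\mathcal H$ has one node for each unknown and three kinds of edges:

- *Forward:* each edge $m\to v$ of $\mathcal G$ with $m$ latent gives $z_m\to z_v$ if $v$ is latent, and $z_m\to u_v$ if $v$ is observed.
- *Backward:* each such edge also gives $u_v\to u_m$.
- *Turning:* each latent $l$ gives $u_l\to z_l$.

The support of $b$ consists of $u_r$ for the observed root causes and $z_r$ for the latent ones. Call a node of $\mathcal H$ *reached* if it is a descendant of $\operatorname{supp}b$.

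**Lemma 3.3 (Unique solvability).** *The matrix $I-B$ is invertible at every point of $\mathcal P$.*

*Proof.* Let $(u,z_L)$ be any solution of (5) with $\Delta=0$. Setting $z_X=0$ and $\eta=(I-A)^Tu$ gives a solution of (4) with $\Delta=0$, so $z=-\Sigma_{ZZ}\eta$. The observed rows read $\Sigma_{XX}\eta_X=0$. Hence $\eta=0$, and so $u=z=0$. ∎

**Example 2.** Take $X_1\to X_2\leftarrow L\to X_3$ with unit weights and variances, and shift $X_3$ by $\delta$. System (5) reads

$$u_1=0,\quad u_2=z_L,\quad u_3=\delta+z_L,\quad u_L=u_2+u_3,\quad z_L=-u_L .$$

Thus $z_L=-\delta/3$, and (6) gives $\eta_X=\frac{\delta}{3}(1,-1,2)^T$. The perturbation travels along $u_3\to u_L\to z_L\to u_2$, which is the zig-zag between nodes 3 and 2. Equation (6) then passes it to the parent of node 2.

The same pattern holds in every graph, as Appendix A.1 verifies from the list of edges.

**Lemma 3.4 (Zig-zags are walks in $\mathcal H$).** *Let $i$ be observed. Some $u_c$ with $c\in\{i\}\cup\operatorname{ch}(i)$ is reached if and only if*

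$$i\dashrightarrow j\sim k\quad\text{for some observed $j$ and some observable root cause $k$.} \tag{7}$$

By Lemmas 2.1 and 3.3, the unknowns that are not reached vanish. So (6) gives $\eta_i=0$ whenever (7) fails. When (7) holds, giving all edges of $\mathcal H$ the same small weight produces a witness; see Appendix A.2. The outcome is the latent theorem of Schkoda and Janzing.

**Theorem 3.5 (Shortlist with latent variables).** *For every $\Delta$ and generic $(A,\Sigma_{NN})$, an observed node $i$ satisfies $\xi_i\overset{d}{\neq}\Xi_i$ if and only if (7) holds. Moreover, $\tilde X_i\overset{d}{\neq}X_i$ if and only if $i\in\operatorname{de}(\mathcal R)$. Both "only if" statements hold at every point of $\mathcal P$.*

For $q=0$, condition (7) says that $i\in\mathcal R\cup\operatorname{pa}(\mathcal R)$. The right-hand inclusions in Theorems 3.1 and 3.2 are therefore generically equalities.

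## 4 CONCLUSION AND LIMITATIONS

The shortlist theorem needs no formula for total causal effects. It follows from identity (3), an invariant subspace and an evaluation at $A=0$. The proof covers arbitrary cycles, any number of root causes, every fixed perturbation and merely uncorrelated noise, with no stability condition on $A$. Latent variables require only a larger linear system and a different witness.

Identity (3), and the upper bound in Theorem 3.1 that is read off from it, were already immediate in the original paper, and we have not shortened them. The savings lie in the passage to Theorem 3.2 and in the latent case. Like the original theorems, the results concern population distributions. We do not address estimation of the precision matrix or false discovery control.

---

# Supplementary Material

## A REMAINING PROOFS AND DETAILS ON GENERICITY

Theorems 3.1 and 3.2 were proved completely in the main text. The two proofs below concern the latent model.

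### A.1 Proof of Lemma 3.4

Let $j$ be observed, and take a path in $\mathcal H$ from $\operatorname{supp}b$ to $u_j$. Cut it at each node $u_k$ with $k$ observed. Only forward edges leave a $z$-node, and only backward edges leave such a $u_k$.

The first piece is therefore either a single node $u_k$ with $k\in\mathcal R$, or a run of forward edges starting at a latent root cause. In both cases it ends at an observable root cause. Each later piece consists of backward edges, one turning edge and forward edges, so it traces a link $k\dashleftarrow l\dashrightarrow k'$. Conversely, every observable root cause and every such link gives a piece of this form. Hence $u_j$ is reached exactly when $j\sim k$ for an observable root cause $k$.

Now let $l$ be latent. Then $u_l\notin\operatorname{supp}b$, and only backward edges enter $u_l$. Hence $u_l$ is reached exactly when $l\dashrightarrow j$ for an observed $j$ with $u_j$ reached.

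The cases $c=i$, $c$ an observed child, and $c$ a latent child now correspond to a latent path $i\dashrightarrow j$ in (7) of length zero, one, and at least two. A route that returns to $j=i$ is already covered by length zero. ∎

### A.2 Proof of Theorem 3.5

The "only if" statement for $\xi$ was derived in Section 3.2. The one for $\tilde X$ is Lemma 2.1 applied to $\mu=A\mu+\Delta$. For the converses it suffices to find a witness for each coordinate separately, since a finite union of null sets is null.

We may assume $\Delta\ge0$. Indeed, let $T$ be a diagonal matrix of signs with $T\Delta\geq0$. Replacing $(A,\Delta)$ by $(TAT,T\Delta)$ replaces $(\mu,\eta)$ by $(T\mu,T\eta)$, and the map $A\mapsto TAT$ preserves $\mathcal P$ and Lebesgue measure.

*Witness for $\eta_i$.* Suppose (7) holds, and let $0<t<1/n$. Give each latent node variance $t$ and outgoing edge weights $-t$. Give each observed node variance $1$ and outgoing edge weights $-1/n$.

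By (5), $B=-tC$, where $C$ is the 0/1 adjacency matrix of $\mathcal H$, and $b\ge0$ does not depend on $t$. Each row of $A$ has at most $n-1$ nonzero entries and each row of $B$ at most $n$, so all absolute row sums are below one. Thus these parameters lie in $\mathcal P$, and

$$y=\sum_{k\ge0}(-t)^kC^kb .$$

Equation (6) becomes

$$\eta_i=u_i+\frac1n\sum_{c\in\operatorname{ch}(i)}u_c=\sum_{k\ge0}\gamma_k(-t)^k,\qquad \gamma_k=(C^kb)_{u_i}+\frac1n\sum_{c\in\operatorname{ch}(i)}(C^kb)_{u_c}.$$

All terms of $\gamma_k$ are nonnegative. By Lemma 3.4, a path of some length $k$ leads from $\operatorname{supp}b$ to one of the nodes that appear in it, and then $\gamma_k>0$. A convergent power series with a nonzero coefficient cannot vanish on all of $(0,1/n)$. So $\eta_i\neq0$ for some $t$.

*Witness for $\mu_i$.* Give every edge weight $1/n$. Then $\mu=\sum_{k\ge0}A^k\Delta$ is positive on $\operatorname{de}(\mathcal R)$. ∎

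Witnesses with small positive weights, as in the last step, are a common device; arXiv:2612.18781 is a recent instance. For $\eta_i$ we use negative weights so that they match the turning edges, whose weights $-\sigma_l^2$ are always negative.

### A.3 The Exceptional Set

By Section 3.1, the conclusion of Theorem 3.2 fails exactly where $\prod_{r\in\mathcal R}\mu_r\eta_r=0$. A side remark in Appendix A.3 of Schkoda and Janzing (2026) says that this requires several root causes. With cycles, one is enough.

Take $1\rightleftarrows2\rightleftarrows3$ with all four weights equal to one, and let $\Delta=e_1$. Then $\det(I-A)=-1$ and $\mu=(0,-1,-1)^T$, so the only root cause keeps its normal distribution. Their theorem is unaffected, but its genericity assumption cannot be dropped even when $|\mathcal R|=1$.

## B THE ORIGINAL PROOF AND ITS RELATION TO OURS

| Step | Schkoda and Janzing (2026) | This paper |
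|---|---|---|
| Shift of the score | Factorization of the precision matrix | The same, equation (3) |
| Non-descendants are not anomalous | Path and cycle formula for $(I-A)^{-1}$, proved through the adjugate, the Leibniz expansion and cycle decompositions of permutations | An injective linear map of a finite-dimensional space to itself is onto |
| Root causes are generically anomalous | Stated as an observation; obtainable from the same formula | Evaluation at $A=0$ |
| Latent nodes | Schur complement, then rescaling to a projected SEM | Two substitutions, giving (4) |
| Zig-zags | Reduction to Gaussian noise, an auxiliary SEM and d-separation | Lemma 2.1 applied to (5) |
| No cancellation in the latent case | Not argued separately | One power series |

The original proof of Theorem 3.2 is brief once one knows which nodes are anomalous. That knowledge comes from the path and cycle formula, whose proof is the longest in the original paper. Here Lemma 2.1 and the two observations in Section 3.1 replace it entirely.
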